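# Exact Agreement of Gaussian Variational and Maximum Likelihood Covariances in Generalised Linear Models with a Diffuse Prior

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gaussian variational approximation replaces a posterior distribution by the normal distribution closest to it in Kullback-Leibler divergence. Moran (2013) studied the method for generalised linear models and gave large-sample equivalences between its output and that of maximum likelihood. In particular, the variational covariance matrix approaches the inverse Fisher information. We ask when this holds with no error at all: for which models do the two methods report the same covariance matrix on every data set?

Later theory addresses different questions. Katsevich and Rigollet (2024) bound the errors of the variational mean and covariance in terms of dimension and sample size. Margossian and Saul (2024) obtain exact recovery of posterior means and correlations under symmetry assumptions. Arridge et al. (2018) treat existence, uniqueness and computation for Poisson data. To our knowledge, finite-sample agreement with maximum likelihood has not been studied.

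We answer the question for canonical models with an intercept, in the limit of a diffuse prior. Under a growth condition on the cumulant function, agreement at every level of replication forces the responses to be normal or Poisson, up to an affine map. The normal case is trivial. In the Poisson case, agreement holds if and only if the design can be built from one cell by a splitting operation and the log exposures lie in the model space. Among hierarchical models for contingency tables, these designs are the decomposable ones. For every such design the approximation also returns the true posterior mean of each Poisson rate, and its Kullback-Leibler error is a signed sum of remainders in Stirling's formula.

The main step shows that agreement forces the maximum likelihood fitted values to be rational functions of the data. This connects the question to algebraic statistics. Geiger et al. (2006) showed that an undirected graphical model has rational fitted values exactly when it is decomposable, and Mano (2025) deduced that the same condition characterises unbiased fitted values among graphical models. As a by-product, we characterise unbiasedness for arbitrary real covariates and exposures, again assuming an intercept.

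## 2 Bayesian Generalised Linear Model

We pool observations with equal covariates into *cells* $i\in\Omega=\{1,\dots,n\}$. Cell $i$ has covariate vector $\mathbf x_i\in\mathbb R^p$, number of replicates $r_i$ and response total $y_i$. The log-likelihood is

$$\ell(\boldsymbol\beta)=\mathbf y^T\mathbf X\boldsymbol\beta-\sum_i r_i\,b(\mathbf x_i^T\boldsymbol\beta)+\text{constant},$$

and the prior is $\mathcal N(\mathbf 0,\sigma_\beta^2\mathbf I)$. In the Poisson case $b(x)=e^x$, and the $r_i$ may be any positive exposures. We assume throughout that:

(A1) $\mathbf X$ has rank $p$ and distinct rows;

(A2) the column space $V$ of $\mathbf X$ contains $\mathbf 1$;

(A3) $b$ is finite on $\mathbb R$, $b^{(2)}>0$, and $|b^{(k)}(x)|\le Ce^{C|x|}$ for $0\le k\le4$ and some $C$.

The normal, Poisson and logistic models satisfy (A3). Unless stated otherwise, we consider data for which the maximum likelihood estimator $\widehat{\boldsymbol\beta}$ exists. We write $\mathcal I$ for the Fisher information at $\widehat{\boldsymbol\beta}$.

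## 3 Gaussian Variational Approximation under a Diffuse Prior

For $q=\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, let

$$L(\boldsymbol\mu,\boldsymbol\Sigma)=\mathbb E_q[\ell(\boldsymbol\beta)]+\tfrac12\log|2\pi e\boldsymbol\Sigma|.$$

Up to a constant, the variational lower bound is $L-\{\|\boldsymbol\mu\|^2+\operatorname{tr}(\boldsymbol\Sigma)\}/(2\sigma_\beta^2)$. The function $L$ is strictly concave in $(\boldsymbol\mu,\boldsymbol\Sigma^{1/2})$; compare Challis and Barber (2013). Its superlevel sets are compact, because a concave $\ell$ with a unique maximiser decreases at least linearly at infinity. Hence $L$ has a unique maximiser $(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma})$, and this is the limit of the variational parameters as $\sigma_\beta\to\infty$. From now on $q$ denotes this limit.

Let $B^{(k)}(m,s)=\mathbb E[b^{(k)}(m+\sqrt sZ)]$, where $Z\sim\mathcal N(0,1)$, and let $B_i^{(k)}$ be its value at $(\mathbf x_i^T\widehat{\boldsymbol\mu},\mathbf x_i^T\widehat{\boldsymbol\Sigma}\mathbf x_i)$. The maximiser is characterised by the stationarity equations

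$$\sum_i r_iB_i^{(1)}\mathbf x_i=\mathbf X^T\mathbf y,\qquad \widehat{\boldsymbol\Sigma}^{-1}=\sum_i r_iB_i^{(2)}\mathbf x_i\mathbf x_i^T \tag{1}$$

(Opper and Archambeau 2009).

## 4 Standard Error

### 4.1 Response Distribution

**Result 1.** *Fix $\mathbf X$. Suppose that, for infinitely many $N$, the model with all $r_i=N$ has $\widehat{\boldsymbol\Sigma}=\mathcal I^{-1}$ for almost every data set for which $\widehat{\boldsymbol\beta}$ exists. Then $\log b^{(2)}$ is affine, so the family is normal or an affine image of the Poisson family.*

*Proof.* Fix $\theta\in\mathbb R$ and let $\mathbf X\boldsymbol\beta_0=\theta\mathbf 1$. By the law of large numbers, we can choose data outside the exceptional null sets with $\mathbf y/N\to b^{(1)}(\theta)\mathbf 1$. Dropping constants, the concave functions $\ell/N$ converge to a strictly concave function maximised at $\boldsymbol\beta_0$. So $\widehat{\boldsymbol\beta}$ eventually exists and tends to $\boldsymbol\beta_0$, and $v_i=\mathbf x_i^T\mathcal I^{-1}\mathbf x_i$ has exact order $N^{-1}$.

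Since $\widehat{\boldsymbol\Sigma}=\mathcal I^{-1}\to\mathbf 0$, the concave function of $\boldsymbol\mu$ given by $\mathbb E_q[\ell]/N$ has the same limit. Thus $\boldsymbol\Delta=\mathbf X(\widehat{\boldsymbol\mu}-\widehat{\boldsymbol\beta})\to\mathbf 0$. For $k=1,2$, Taylor expansion and (A3) give

$$B_i^{(k)}-b^{(k)}(\mathbf x_i^T\widehat{\boldsymbol\beta})=b^{(k+1)}(\theta)\Delta_i+\tfrac12b^{(k+2)}(\theta)v_i+o(\|\boldsymbol\Delta\|+N^{-1}).$$

For $k=1$, the vector on the left is orthogonal to $V$, by (1) and the likelihood equations. It therefore sums to zero, and $\boldsymbol\Delta\in V$ implies $\boldsymbol\Delta=O(N^{-1})$. For $k=2$ it also sums to zero, by $\widehat{\boldsymbol\Sigma}^{-1}=\mathcal I$ and (A2). Eliminating $\sum_i\Delta_i$ gives

$$\{b^{(2)}(\theta)b^{(4)}(\theta)-b^{(3)}(\theta)^2\}\sum_i v_i=o(N^{-1}).$$

Hence $(\log b^{(2)})''(\theta)=0$ for every $\theta$. □

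For normal responses, (1) gives $\widehat{\boldsymbol\Sigma}=\mathcal I^{-1}$ for every design. The rest of the paper concerns Poisson responses.

### 4.2 Poisson Responses

Define

$$\lambda_i=r_ie^{\mathbf x_i^T\widehat{\boldsymbol\beta}},\qquad w_i=r_i\,\mathbb E_q[e^{\mathbf x_i^T\boldsymbol\beta}],\qquad v_i=\mathbf x_i^T\mathcal I^{-1}\mathbf x_i,$$

and let $\boldsymbol\Lambda=\operatorname{diag}(\boldsymbol\lambda)$. Then

$$\mathbf X^T\boldsymbol\lambda=\mathbf X^T\mathbf w=\mathbf X^T\mathbf y,\qquad \mathcal I=\mathbf X^T\boldsymbol\Lambda\mathbf X,\qquad \widehat{\boldsymbol\Sigma}^{-1}=\mathbf X^T\operatorname{diag}(\mathbf w)\mathbf X. \tag{2}$$

**Result 2.** *In the Poisson model, $\operatorname{tr}(\mathcal I\widehat{\boldsymbol\Sigma})\le p$. Equality is equivalent to each of*

$$\widehat{\boldsymbol\Sigma}=\mathcal I^{-1},\qquad \mathbf w=\boldsymbol\lambda,\qquad \mathbf v\in V.$$

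*When these hold, $\mathbf X\widehat{\boldsymbol\mu}=\mathbf X\widehat{\boldsymbol\beta}-\mathbf v/2$.*

*Proof.* Let $D(\boldsymbol\lambda,\mathbf w)=\sum_i\{\lambda_i\log(\lambda_i/w_i)-\lambda_i+w_i\}$, which is positive unless $\boldsymbol\lambda=\mathbf w$. We have

$$\log(w_i/\lambda_i)=\mathbf x_i^T(\widehat{\boldsymbol\mu}-\widehat{\boldsymbol\beta})+\tfrac12\mathbf x_i^T\widehat{\boldsymbol\Sigma}\mathbf x_i.$$

Replacing $\mathbf X^T\mathbf y$ first by $\mathbf X^T\boldsymbol\lambda$ and then by $\mathbf X^T\mathbf w$ gives

$$\ell(\widehat{\boldsymbol\beta})-\mathbb E_q[\ell]=D(\boldsymbol\lambda,\mathbf w)+\tfrac12\operatorname{tr}(\mathcal I\widehat{\boldsymbol\Sigma})=\tfrac p2-D(\mathbf w,\boldsymbol\lambda). \tag{3}$$

This proves the inequality, with equality exactly when $\mathbf w=\boldsymbol\lambda$. By (2), $\mathbf w=\boldsymbol\lambda$ implies $\widehat{\boldsymbol\Sigma}=\mathcal I^{-1}$, which in turn implies equality. In that case $\mathbf X\widehat{\boldsymbol\mu}+\mathbf v/2=\mathbf X\widehat{\boldsymbol\beta}$, so $\mathbf v\in V$. Conversely, if $\mathbf v=\mathbf X\mathbf g$, then $(\widehat{\boldsymbol\beta}-\mathbf g/2,\mathcal I^{-1})$ solves (1). □

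Call the design $(\mathbf X,\mathbf r)$ *exact* if $\widehat{\boldsymbol\Sigma}=\mathcal I^{-1}$ for every vector of positive integer counts.

Let $K$ be the cone generated by the $\mathbf x_i$. By standard exponential family theory, the map from $\mathbf t=\mathbf X^T\mathbf y$ to $\widehat{\boldsymbol\beta}$ is an analytic diffeomorphism from the interior of $K$ onto $\mathbb R^p$. By (A2), $\boldsymbol\lambda$ and $\mathbf v$ are homogeneous in $\mathbf y$, of degrees $1$ and $-1$. Scaling and continuity show that a design is exact if and only if $\mathbf v\in V$ for all real $\mathbf y>\mathbf 0$, that is, at every value of $\widehat{\boldsymbol\beta}$. An exact design therefore has $\widehat{\boldsymbol\Sigma}=\mathcal I^{-1}$ whenever $\widehat{\boldsymbol\beta}$ exists. Exactness depends on $\mathbf X$ only through $V$.

## 5 Product Form of the Fitted Values

Call a nonempty set $F\subseteq\Omega$ *marginal* if its indicator $\mathbf 1_F$ lies in $V$. Write $y_F=\sum_{i\in F}y_i$. By (2), the fitted values sum to $y_F$ over each marginal set $F$.

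A *face* is a nonempty zero set of a non-negative vector in $V$, and a *facet* is a face whose rows have rank $p-1$. We regard any nonempty $G\subseteq\Omega$ as a design with model space $V|_G$.

**Lemma 1.** *The design is exact if and only if, for each $i$, the function $\psi_i=\lambda_i/|\mathcal I|$ of $\mathbf t$ is constant in the direction $\mathbf x_i$. Equivalently, $\psi_i$ does not depend on $y_i$.*

*Proof.* Let $\mathbf H=\mathbf X\mathcal I^{-1}\mathbf X^T$ and $\partial_j=\partial/\partial y_j$. Since $\partial\widehat{\boldsymbol\beta}/\partial\mathbf t=\mathcal I^{-1}$,

$$\partial_j\log\lambda_i=H_{ij},\qquad \partial_i\log|\mathcal I|=\sum_jH_{ij}\lambda_jv_j. \tag{4}$$

Thus $\partial_i\log\psi_i=(\mathbf v-\mathbf H\boldsymbol\Lambda\mathbf v)_i$. The claim follows because $\mathbf H\boldsymbol\Lambda$ is a projection onto $V$. □

**Lemma 2.** *Let $G$ be a facet of an exact design with $p\ge2$. Then $G$ is exact and $\Omega\setminus G$ is marginal.*

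*Proof.* Choose a basis of $V$ in which $\mathbf x_i=(\mathbf z_i,f_i)$, where $\mathbf f\ge\mathbf 0$ vanishes exactly on $G$. Let $\boldsymbol\alpha$ consist of the first $p-1$ entries of $\widehat{\boldsymbol\beta}$, and let $\varepsilon=\sum_j\lambda_jf_j^2$. Suppose that $\boldsymbol\alpha$ stays bounded and $\varepsilon\to0$. Then

$$\mathcal I=\begin{bmatrix}\mathcal I_G(\boldsymbol\alpha)+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon\end{bmatrix},$$

where $\mathcal I_G$ is the information matrix of $G$. Block inversion gives

$$|\mathcal I|\sim\varepsilon|\mathcal I_G|,\qquad \varepsilon v_i\to f_i^2\ \ (i\in\Omega),\qquad v_i-\mathbf z_i^T\mathcal I_G^{-1}\mathbf z_i\to0\ \ (i\in G). \tag{5}$$

Fix any $\boldsymbol\alpha$ and send the last entry of $\widehat{\boldsymbol\beta}$ to $-\infty$. The third relation shows that $G$ is exact. The second shows that $(f_i^2)\in V$. Every vector of $V$ vanishing on $G$ is a multiple of $\mathbf f$, so $\mathbf f$ is constant off $G$. □

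The non-negative vectors in $V$ form a cone whose extreme rays correspond to the facets. For an exact design with $p\ge2$, these rays are therefore spanned by the indicators of facet complements. Two consequences follow. The marginal indicators span $V$. Also, every marginal set contains a facet complement and so, by repeated subtraction, is a disjoint union of facet complements.

**Result 3.** *A Poisson design is exact if and only if there are integers $m_F$, indexed by the marginal sets, such that*

$$\lambda_i=\prod_{F\ni i}y_F^{m_F}\qquad\text{for all }i\text{ and all }\mathbf y>\mathbf 0. \tag{6}$$

*In this case $\log\mathbf r\in V$.*

*Proof.* If (6) holds, then (4) gives

$$\mathbf v=\sum_F\frac{m_F}{y_F}\mathbf 1_F\in V, \tag{7}$$

so the design is exact. Both $\log\boldsymbol\lambda$ and $\log\boldsymbol\lambda-\log\mathbf r$ lie in $V$, so $\log\mathbf r$ does too.

We prove the converse by induction on $p$. If $p=1$, there is one cell and $\lambda_1=y_1$. Let $p\ge2$.

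*Step 1: the fitted values are rational.* Fix $i$ and choose a facet $G$ not containing it. Use the coordinates of Lemma 2 with $\mathbf f=\mathbf 1_{\Omega\setminus G}$; a change of basis only multiplies $\psi_i$ by a constant. Consider

$$\mathbf t=(\mathbf u,0)+\tau\mathbf x_i,$$

where $\tau>0$ and $\mathbf u$ is interior to the cone of $G$. These points form an open subset of $K$, on which $(\mathbf u,\tau)$ are linear coordinates. The likelihood equations give

$$\varepsilon=\sum_{j\notin G}\lambda_j=\tau,\qquad \sum_{j\in G}r_je^{\mathbf z_j^T\boldsymbol\alpha}\mathbf z_j=\mathbf u+O(\tau).$$

So, as $\tau\to0$, $\boldsymbol\alpha$ tends to the maximum likelihood estimator $\boldsymbol\alpha(\mathbf u)$ of $G$. By Lemma 1, $\psi_i$ does not depend on $\tau$. Taking the limit and using (5),

$$\frac1{\psi_i}=|\mathcal I_G(\boldsymbol\alpha(\mathbf u))|\sum_{j\notin G}\frac{r_j}{r_i}\exp\{(\mathbf z_j-\mathbf z_i)^T\boldsymbol\alpha(\mathbf u)\}. \tag{8}$$

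By Lemma 2 and induction, $G$ satisfies (6) with some exponents $m_F'$. The determinant in (8) is therefore rational in $\mathbf u$, and

$$\boldsymbol\alpha(\mathbf u)=\boldsymbol\alpha_0+\sum_Fm_F'\,\mathbf h_F\log(\mathbf h_F^T\mathbf u).$$

Here $F$ runs over the marginal sets of $G$, and $\mathbf z_k^T\mathbf h_F=\mathbf 1_F(k)$ for $k\in G$.

Each such $\mathbf 1_F$ extends to an integer vector $\mathbf g\in V$. For $p=2$, take $\mathbf g=\mathbf 1$. For $p\ge3$, write $F$ as a disjoint union of facet complements in $G$. Every facet of $G$ has the form $G\cap G'$ for a facet $G'$ of $\Omega$, so we may add the corresponding vectors $\mathbf 1_{\Omega\setminus G'}$.

The vector with entries $g_k-\mathbf z_k^T\mathbf h_F$ is a multiple of $\mathbf f$. Hence $(\mathbf z_j-\mathbf z_i)^T\mathbf h_F=g_j-g_i$ is an integer for $j\notin G$, and (8) is rational in $\mathbf u$. By analyticity, $\psi_i$ is rational on the whole interior of $K$. So is $\lambda_i=y_\Omega\psi_i/\sum_j\psi_j$.

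*Step 2: the factors are marginal totals.* We begin with the argument behind the Horn uniformisation of Kapranov (1991) and Huh (2014). Write

$$\lambda_i=\kappa_i\prod_\phi\phi^{\,\omega_i(\phi)},$$

where the $\phi$ are non-proportional irreducible homogeneous polynomials in $\mathbf y$ and each integer vector $\boldsymbol\omega(\phi)$ is nonzero. By (4), $\partial_j\log\lambda_i=\partial_i\log\lambda_j$. Clearing denominators shows that $\phi$ divides $\omega_i\partial_j\phi-\omega_j\partial_i\phi$, which has lower degree and so vanishes. Thus $\phi$ is a polynomial in $\boldsymbol\omega^T\mathbf y$. Being homogeneous and irreducible, it is proportional to $\boldsymbol\omega^T\mathbf y$.

Let $m$ be the exponent of $\phi$ in $|\mathcal I|$. If $\omega_i\ne0$, then $\phi$ involves $y_i$ and cannot occur in $\psi_i$, so $\omega_i=m$. Hence $\boldsymbol\omega=m\mathbf 1_F$ for some set $F$, and we may take $\phi=y_F$. The formula for $\mathbf v$ in (7) follows. Since $\mathbf v\in V$ and the functions $1/y_F$ are linearly independent, each such $F$ is marginal.

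Finally, let $\mathbf y$ tend to the $i$-th unit vector, so that $\lambda_i\to\kappa_i$. Marginal sets separate the cells, and nonempty complements of marginal sets are marginal. So each $j\ne i$ lies in a marginal set $F$ omitting $i$, and $\lambda_j\le y_F\to0$. Since $\sum_j\lambda_j\to1$, we have $\kappa_i=1$. □

Rationality alone does not give exactness. Regression on $x\in\{0,1,2\}$ with exposures $(1,2,1)$ is the Hardy-Weinberg model, whose fitted values are rational. It violates the conclusion of Lemma 2.

## 6 Classification of Exact Designs

### 6.1 Split Designs

To *split* a design along a marginal set $F$, append a copy $F'$ of the rows in $F$, and then append the column $\mathbf 1_{F'}$. A *split design* is one obtained from $\mathbf X=(1)$ by finitely many splits, up to relabelling the cells and changing the basis of $V$. For example, splitting twice along the whole cell set gives independence in a $2\times2$ table.

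Splitting is a special toric fibre product (Sullivant 2007). Related recursive constructions appear in Nakajima (1986) and in the staged trees of Davies et al. (2022). We show that splitting produces every exact design.

In Lemmas 3 to 6 the design is exact. Since $\log\mathbf r\in V$, we may shift $\boldsymbol\beta$ and take $\mathbf r=\mathbf 1$.

Identify cell $i$ with the $0/1$ vector $(\mathbf 1_F(i))_F$, indexed by all marginal sets, and let $A$ be the set of these vectors. Then $V$ is the space of affine functions on $A$. The coordinates include all the facet inequalities, so the convex hull of $A$ is the intersection of its affine hull with the unit cube. In particular,

$$\text{every }0/1\text{ vector in the affine hull of }A\text{ belongs to }A. \tag{9}$$

Define the bilinear form $\langle a,c\rangle=\sum_Fm_Fa_Fc_F$. For $a,c\in A$, let $[a,c]$ be the face consisting of the points that agree with $a$ and $c$ wherever these two agree.

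**Lemma 3.** *Every face $G$ is exact, and its rank is $\sum_{F\cap G\ne\emptyset}m_F$. For $a,c\in A$, the affine dimension of $[a,c]$ is $1-\langle a,c\rangle$.*

*Proof.* Let $y_j\to0$ for $j\notin G$. By (2), $\lambda_j\to0$ for these $j$. On $G$, the limit of (6) has its logarithm in $V|_G$ and solves the likelihood equations of $G$. So $G$ satisfies (6) with $F$ replaced by $F\cap G$. The rank of any design is $\operatorname{tr}(\mathcal I\mathcal I^{-1})=\sum_i\lambda_iv_i$, and (7) evaluates this sum for $G$ as stated.

Taking $G=\{a\}$ gives $\langle a,a\rangle=1$. A marginal set meets $[a,c]$ exactly when it contains $a$ or $c$, so this face has rank $2-\langle a,c\rangle$. □

A *move* at $a\in A$ is a vector $e\ne0$ with $a+e\in A$. An *edge* is a move of minimal support. Two moves *overlap* if their supports meet, and are *disjoint* otherwise. The signs of a move are determined by $a$. So, by (9), sums of disjoint moves are moves, and every move is a sum of disjoint edges. Lemma 3 gives

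$$\dim[a,a+e]=-\langle a,e\rangle=\tfrac12\langle e,e\rangle. \tag{10}$$

A move is an edge exactly when this number is $1$. Thus an edge remains an edge at every point where it is a move. If $e$ is a sum of $k$ disjoint edges, then $[a,a+e]$ has dimension $k$, and so it is the cube formed by their $2^k$ partial sums.

**Lemma 4.** *Suppose that $g:A\to\mathbb R$ satisfies*

$$g(a)+g(a+e+e')=g(a+e)+g(a+e') \tag{11}$$

*for every $a$ and all disjoint edges $e,e'$ at $a$. Then $g\in V$.*

*Proof.* We use induction on $|A|$, the case $|A|=1$ being trivial. By (11), $g$ is affine on every cube $[a,c]$. Fix $o\in A$, and let $A_o=\{c\in A:\langle o,c\rangle=0\}$ be the set of points joined to $o$ by an edge.

Let $y_o\to\infty$ in (6). For $c\ne o$, the fitted value $\lambda_c$ has order $y_o^{\langle o,c\rangle}$. It tends to $\prod_{F\ni c,\,F\not\ni o}y_F^{m_F}$ on $A_o$ and to zero elsewhere. Next let the counts outside $A_o\cup\{o\}$ tend to zero. The equation $\mathbf f^T\boldsymbol\lambda=\mathbf f^T\mathbf y$ survives both limits for each $\mathbf f\in V$ vanishing at $o$. Such vectors restrict to all of $V|_{A_o}$, since we may subtract multiples of $\langle o,\cdot\rangle$. Hence $A_o$ satisfies (6) and is exact.

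Any parallelogram $c_1+c_2=c_3+c_4$ in $A_o$ lies in the cube $[c_1,c_2]$ of $A$, so $g|_{A_o}$ satisfies the hypothesis. By induction, $g$ agrees on $A_o$ with some $\mathbf f\in V$. Adding a multiple of $\langle o,\cdot\rangle$ makes them agree at $o$ as well. Both are affine on each cube $[o,c]$, so they agree everywhere. □

**Lemma 5.** *At each point of $A$, the overlap graph of the edges has no chordless cycle of length four or more.*

*Proof.* Suppose that $e_1,\dots,e_k$ is such a cycle at $a$. We first show that each $e_j$ has a *private* coordinate, lying in its support and in no other.

For a set $J$ of coordinates, let $\nu(J)=\sum_{F\in J,\,a_F=0}m_F$. If $J$ is a union of supports of moves at $a$, then Lemma 3 shows that $\nu(J)$ is the dimension of the face agreeing with $a$ outside $J$. So $\nu$ equals $1$ on the support of an edge, and is at least $2$ on the union of the supports of two distinct edges. It is therefore at most $0$ on their intersection. The two neighbours of $e_j$ are disjoint, so the private part of its support has $\nu\ge1$ and is nonempty.

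Now choose the cycle, over all base points, so that the union of its supports is as small as possible and, subject to this, $k$ is as large as possible. We claim that $e_2-e_1$ is an edge at $a+e_1$.

Otherwise it is a sum of at least two disjoint edges, which we call pieces. Their supports partition the symmetric difference of the supports of $e_1$ and $e_2$. Every piece overlaps both $e_1$ and $e_2$, since otherwise (9) would contradict the minimality of one of these edges.

At least one piece overlaps $e_3$. If two pieces $d_1,d_2$ did so, then $(-e_1,d_1,e_3,d_2)$ would be a chordless cycle at $a+e_1$ omitting the private coordinates of $e_4$, contrary to our choice. So exactly one piece $d'$ overlaps $e_3$. By symmetry, exactly one piece $d$ overlaps $e_k$.

Put $h=e_1+d$. Both $h$ and $e_2-d$ are moves at $a$, and their sum is $e_1+e_2$. By (10), both are edges. The support of $d$ contains the overlap of $e_1$ and $e_k$, so $h$ is disjoint from $e_k$. There are two cases.

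- If $d=d'$, then $(e_1,h,e_3,\dots,e_k)$ is a chordless cycle at $a$. It omits the coordinates where any other piece overlaps $e_2$, so its union of supports is smaller.
- If $d\ne d'$, then $h$ is also disjoint from $e_3$, and $(-d,-h,d',e_3,\dots,e_k)$ is a chordless cycle at $a+h$. It has length $k+1$ and uses no new coordinates.

Both cases contradict our choice, which proves the claim. The same argument applies to every consecutive pair, so (10) gives $\langle e_j,e_{j+1}\rangle=1$ around the cycle.

Let $z=a+\frac12\sum_je_j$. Each coordinate lies in at most two supports, so $z$ is in the unit cube. It is therefore a convex combination $\sum_c\pi_cc$ of points of $A$. By (10),

$$\langle z,z\rangle=1-k+\tfrac14(2k+2k)=1.$$

Lemma 3 gives $\langle c,c'\rangle\le0$ for $c\ne c'$, so $1\le\sum_c\pi_c^2$ and $z\in A$. This is impossible, because $z$ equals $\frac12$ at a private coordinate. □

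The next proof adapts the argument for the existence of a simplicial vertex in a chordal graph (Dirac 1961).

**Lemma 6.** *If $|A|\ge2$, there are two disjoint marginal sets that are translates of one another.*

*Proof.* We use induction on $|A|$. If no point has two disjoint edges, then Lemma 4 gives $V=\mathbb R^n$, and any two singletons will do.

Otherwise, consider a point $a$ and a nonempty set $W$ of edges at $a$ such that $W$ has a connected overlap graph and some edge at $a$ is disjoint from all of $W$. Choose them so that the union $J$ of the supports in $W$ is maximal. Let $Q$ be the face agreeing with $a$ on $J$, so that $2\le|Q|<|A|$. Let $R$ consist of $0$ and the moves at $a$ supported in $J$. By (9), $S=Q+R$ is contained in $A$.

At a point $s\in S$, call an edge *inner* if its support lies in $J$, *outer* if its support avoids $J$, and *mixed* otherwise. By (9), inner and outer edges stay in $S$. Mixed edges leave $S$, because the restriction to $J$ of a move within $S$ is zero or a move. There is an outer edge at $s$, since $|Q|\ge2$.

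The inner edges at $s$ span a space containing $W$, so their supports cover $J$. They also have a connected overlap graph. If not, they would partition $J$ into two nonempty parts, and by (9) the restriction of a member of $W$ to either part would be zero or a move at $a$. Each member of $W$ would then be supported in one part, contradicting connectedness.

By maximality of $J$, every mixed edge at $s$ overlaps every outer edge at $s$. Any two mixed edges also overlap. Otherwise, join them by a shortest path through inner edges and close this path with an outer edge, obtaining a cycle forbidden by Lemma 5.

Given $g\in V|_Q$, define $\tilde g(c+e)=g(c)$ for $c\in Q$ and $e\in R$, and put $\tilde g=0$ off $S$. We verify (11). A square that misses $S$ is trivial, so base the square at a corner in $S$. If neither side is mixed, the square lies in $S$, where $\tilde g$ is affine. If one side is mixed, the other must be inner. Then $\tilde g$ takes equal values at the two corners in $S$ and vanishes at the other two. By Lemma 4, $\tilde g\in V$.

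By induction, $Q$ contains disjoint sets $F,F'$ that are marginal in $Q$ and are translates of one another. Extending their indicators shows that $F+R$ and $F'+R$ are the required sets. □

**Result 4.** *A Poisson design satisfying (A1) and (A2) is exact if and only if it is a split design and $\log\mathbf r\in V$.*

*Proof.* Suppose that the design is exact. Result 3 gives $\log\mathbf r\in V$. If $n\ge2$, take $F$ and $F'=F+d$ from Lemma 6. The face $\Omega\setminus F'$ is exact, and so is a split design by induction on $n$. For $\mathbf f\in V$, the difference $f(a+d)-f(a)$ is constant over $a\in F$. Together with $\mathbf 1_{F'}\in V$, this says that $V$ is obtained by splitting that face along $F$.

Conversely, take $\mathbf r=\mathbf 1$. We show that a split preserves (6). Let $i'$ be the copy of $i\in F$, let $\gamma$ be the new coefficient, and let $\mathbf X\mathbf h=\mathbf 1_F$ in the old design. Put

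$$\widetilde{\boldsymbol\beta}=\boldsymbol\beta+\mathbf h\log(1+e^\gamma),\qquad \theta=\frac{e^\gamma}{1+e^\gamma}.$$

Cells $i$ and $i'$ share the old mean $e^{\mathbf x_i^T\widetilde{\boldsymbol\beta}}$ in proportions $1-\theta$ and $\theta$. Omitting factorials, the likelihood factorises as

$$e^{\ell(\boldsymbol\beta,\gamma)}=e^{\tilde\ell(\widetilde{\boldsymbol\beta})}\,(1-\theta)^{y_F}\theta^{y_{F'}}, \tag{12}$$

where $\tilde\ell$ is the old log-likelihood with $y_i$ and $y_{i'}$ pooled. Hence $\widehat\theta=y_{F'}/y_{F\cup F'}$. Each old marginal set lifts to a new one by including copies. So (6) holds after raising the exponents of $F$ and $F'$ by one and lowering that of $F\cup F'$ by one. □

### 6.2 Contingency Tables

In a hierarchical model, $V$ is spanned by the functions of specified sets of factors, called generators. The interaction graph joins two factors if they share a generator. The model is *decomposable* if this graph is chordal and each of its complete sets lies in a generator.

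**Result 5.** *Consider a hierarchical Poisson model for a complete table, with equal exposures, all main effects and at least two levels for each factor. It is exact if and only if it is decomposable.*

*Proof.* For a decomposable model, the fitted values are products of clique totals divided by separator totals (Lauritzen 1996, Proposition 4.18). This has the form (6).

Conversely, suppose that the model is exact. Choose levels $0$ and $1$ of each factor, and let $a_U$ be the cell with level $1$ on $U$ and level $0$ elsewhere. By (9), a cell $c$ lies in $[a_\emptyset,a_U]$ exactly when $a_\emptyset+a_U-c\in A$. This holds exactly when $c=a_T$, where $T\subseteq U$ and no generator meets both $T$ and $U\setminus T$. The dimension of this cube is therefore the number $k(U)$ of components of the interaction graph on $U$.

By Lemma 3, $k(U)=1-\langle a_\emptyset,a_U\rangle$ is the restriction of a function in $V$. Hence $\sum_{T\subseteq U}(-1)^{|T|}k(T)=0$ unless $U$ lies in a generator. For a nonempty complete set this sum is $-1$, so every complete set lies in a generator. For a chordless cycle $U$ of length at least four, $k(T)$ is the number of vertices minus the number of edges in $T$, plus one if $T=U$. The sum is then $(-1)^{|U|}$, so there is no such cycle. □

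Exact designs need not be hierarchical. An example is a three-way table in which two factors are independent at one level of the third and unrestricted at the other levels.

## 7 Further Properties

### 7.1 Variational Information Criteria

In the diffuse limit, the criteria considered by Moran (2013) are

$$\mathrm{VBIC}=-2L(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma}),\qquad \mathrm{VAIC}=-2\ell(\widehat{\boldsymbol\mu})+2P,$$

where $P=2\ell(\widehat{\boldsymbol\mu})-2\mathbb E_q[\ell]$. We compare them with $\mathrm{AIC}=-2\ell(\widehat{\boldsymbol\beta})+2p$ and with the Laplace form of the BIC,

$$\mathrm{LAP}=-2\ell(\widehat{\boldsymbol\beta})+\log|\mathcal I|-p\log(2\pi).$$

**Result 6.** *In the Poisson model, $\mathrm{VAIC}<\mathrm{AIC}$ and $\mathrm{VBIC}\ge\mathrm{LAP}$ whenever $\widehat{\boldsymbol\beta}$ exists. The second relation is an equality for all such data if and only if the design is exact.*

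*Proof.* By (3),

$$\mathrm{VBIC}-\mathrm{LAP}=2D(\boldsymbol\lambda,\mathbf w)+\{\operatorname{tr}(\mathcal I\widehat{\boldsymbol\Sigma})-p-\log|\mathcal I\widehat{\boldsymbol\Sigma}|\}.$$

Both terms are non-negative, and they vanish exactly under the conditions of Result 2. With $s_i=\mathbf x_i^T\widehat{\boldsymbol\Sigma}\mathbf x_i>0$, we have $P=2\sum_iw_i(1-e^{-s_i/2})<\sum_iw_is_i=p$. So (3) gives $\mathrm{VAIC}-\mathrm{AIC}=P-p-2D(\mathbf w,\boldsymbol\lambda)<0$. □

### 7.2 Kullback-Leibler Divergence

Let $\delta(s)=\log\Gamma(s)-(s-\frac12)\log s+s-\frac12\log(2\pi)$ be the remainder in Stirling's formula. For decomposable models, the product of gamma functions used below is familiar from Dawid and Lauritzen (1993).

**Result 7.** *For an exact design with positive counts, the flat-prior posterior satisfies*

$$\mathbb E[r_ie^{\mathbf x_i^T\boldsymbol\beta}\mid\mathbf y]=w_i=\lambda_i,\qquad \mathrm{KL}\{q\,\|\,p(\cdot\mid\mathbf y)\}=\sum_Fm_F\,\delta(y_F).$$

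*Proof.* Both statements are invariant under affine reparametrisation. So take $\mathbf r=\mathbf 1$, let $\mathbf X$ be the matrix produced by the splits, and omit the constant in $\ell$. We claim that the posterior means equal $\lambda_i$ and that

$$\int e^{\ell}\,d\boldsymbol\beta=\prod_F\Gamma(y_F)^{m_F},\qquad |\mathcal I|=\prod_Fy_F^{m_F}.$$

For one cell these are properties of the gamma distribution. In (12), the map $(\boldsymbol\beta,\gamma)\mapsto(\widetilde{\boldsymbol\beta},\gamma)$ has Jacobian one. Under the posterior, $\theta$ is therefore independent of $\widetilde{\boldsymbol\beta}$ and has the $\mathrm{Beta}(y_{F'},y_F)$ distribution, with mean $\widehat\theta$. The split multiplies the integral by $\Gamma(y_F)\Gamma(y_{F'})/\Gamma(y_{F\cup F'})$ and multiplies $|\mathcal I|$ by $y_Fy_{F'}/y_{F\cup F'}$. The claim follows by induction.

By Lemma 3, $\sum_Fm_F=p$ and $\sum_{F\ni i}m_F=1$. With (6), this gives $\ell(\widehat{\boldsymbol\beta})=\sum_Fm_F(y_F\log y_F-y_F)$. Result 6 now yields

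$$L(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma})=\sum_Fm_F\{\log\Gamma(y_F)-\delta(y_F)\}.$$

The divergence is $\log\int e^\ell\,d\boldsymbol\beta-L(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma})$. □

### 7.3 Unbiasedness

Here we define $\boldsymbol\lambda(\mathbf y)$ for all $\mathbf y\ge\mathbf 0$ by maximising the likelihood over the closure of the model. This extended estimator is unique and satisfies $\mathbf X^T\boldsymbol\lambda=\mathbf X^T\mathbf y$ (Lauritzen 1996, Theorem 4.8).

**Result 8.** *In a Poisson model satisfying (A1) and (A2), the fitted values are unbiased at every parameter value if and only if the design is a split design and $\log\mathbf r\in V$.*

*Proof.* Unbiasedness holds for one cell. After a split, $y_{F'}$ is conditionally $\mathrm{Binomial}(y_{F\cup F'},\theta)$ given the pooled counts. By (12), the conditional means of $\lambda_i$ and $\lambda_{i'}$ are $1-\theta$ and $\theta$ times the pooled fitted value. This includes the case $y_{F\cup F'}=0$, when all three vanish. So splits preserve unbiasedness.

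Conversely, let $\mathbf y$ have mean $N\boldsymbol\lambda^0$, with $\boldsymbol\lambda^0$ in the model. The function $\lambda_i$ is homogeneous of degree one, is at most $y_\Omega$, and is smooth near $\boldsymbol\lambda^0$. Taylor expansion gives

$$\mathbb E[\lambda_i(\mathbf y)]-N\lambda_i^0=\tfrac12\sum_j\lambda_j^0\,\partial_j^2\lambda_i(\boldsymbol\lambda^0)+O(N^{-1/2}).$$

From (4), $\partial_j^2\lambda_i=\lambda_i(H_{ij}^2-\sum_kH_{ik}\lambda_kH_{kj}^2)$. Since $\mathbf H\boldsymbol\Lambda\mathbf H=\mathbf H$, the leading term equals $\frac12\lambda_i(\mathbf v-\mathbf H\boldsymbol\Lambda\mathbf v)_i$ at $\boldsymbol\lambda^0$. This is the classical first-order bias (Cordeiro and McCullagh 1991). Unbiasedness therefore forces $\mathbf v\in V$ at every parameter value, and Result 4 applies. □

## 8 Conclusion

For Poisson regression with an intercept and a diffuse prior, the variational covariance equals the inverse Fisher information on all data precisely for split designs whose log exposures lie in the model space. The same condition characterises equality of the VBIC with the Laplace criterion and unbiasedness of the fitted values. Under it, the variational parameters have closed forms and the variational means of the Poisson rates equal their true posterior means. We have not determined whether this last property can hold for any other design.
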